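# Li–Yau inequalities and unimodality for stable distributions with arbitrary spectral measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stable distributions are a standard model for aggregated heavy-tailed risks, but little is known about the shape of their densities when the spectral measure is asymmetric or singular. We prove pointwise differential inequalities for the density $f$ of every nondegenerate stable distribution on $\mathbb R^n$ with index $0<\beta<2$ and spectral measure $\lambda$.

First, $\int(\theta\cdot\nabla\log f)_-^\beta\,\lambda(\mathrm d\theta)\le 2\Gamma(1+\beta)n$ wherever $f>0$. Hence $\log f$ is Lipschitz exactly when $\lambda$ is not concentrated on a closed hemisphere, and in that case we determine $f$ up to constant factors. Second, for $1<\beta<2$ and mean zero, the Li–Yau inequality holds in its classical form, with the best coefficient on the gradient term and a constant that does not depend on $\lambda$. This gives a Harnack inequality for the transition densities, and $\alpha$-unimodality about every point with an explicit $\alpha$. Third, for all $0<\beta<2$ the distribution is $2^{1-\beta/2}n$-unimodal about some point. We do not settle whether $\alpha=n$ is always possible.

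***Keywords***— stable distributions, $\alpha$-unimodality, Li–Yau inequality, Harnack inequality, gamma convolutions

## 1 Introduction

Structural information about a random vector $\xi$ sharpens bounds on an expected loss $\mathbb E\{L(\xi)\}$. Van Parys, Goulart and Morari [16] show how to exploit $\alpha$-unimodality about a known centre, and they name the stable distributions as one motivation for this assumption.

On the real line, stable distributions are unimodal by Yamazato's theorem [21]. In $\mathbb R^n$, symmetric stable distributions are unimodal by results of Kanter [7] and Wolfe [20]. We know of no published counterpart for general asymmetric stable distributions. Moreover, a practitioner needs to prescribe the centre, typically at the mean, because the mode is rarely known.

For a smooth density, $\alpha$-unimodality about $m$ is the inequality
$$(x-m)\cdot\nabla f(x)\le(\alpha-n)f(x).\tag{1}$$
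To establish (1) for all centres $m$ is therefore to control $\nabla\log f$ at every point. This is difficult because the tails of a stable density depend on the fine structure of its spectral measure [18]. The usual approach divides an upper bound on $|\nabla f|$ by a matching lower bound on $f$, and such bounds are not available in general. The aim of this paper is to control $\nabla\log f$ directly, for an arbitrary spectral measure.

### 1.1 Li–Yau and Harnack inequalities

The same question arises for parabolic equations. Li and Yau [11] proved that positive solutions of $\partial_tu=\Delta u$ satisfy
$$|\nabla\log u|^2-\partial_t\log u\le\frac n{2t},$$
and deduced a sharp Harnack inequality. Weber and Zacher [19] obtained a nonlocal version for the fractional Laplacian, using two-sided estimates of its kernel. Pointwise gradient estimates for that kernel appear in [4]. Wang [17] proved Harnack inequalities for Lévy noise under lower bounds on the Lévy measure. For singular spectral measures, the local Harnack inequality can fail [2, 5].

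We show that the transition densities $f_t$ of every nondegenerate mean-zero stable process of index $1<\beta<2$ satisfy
$$\|\nabla\log f_t\|^\beta-\partial_t\log f_t\le\frac{20\,n}{\beta(\beta-1)\,t},$$
where $\|\cdot\|$ is a norm determined by the spectral measure. The resulting Harnack inequality concerns convolutions with $f_t$ on the whole space. It is therefore consistent with the local counterexamples.

### 1.2 Outline of the paper

Section 2 recalls $\alpha$-unimodality and places the stable distributions among the gamma convolutions. Section 3 constructs a family of unimodal representations of a gamma convolution, one for each choice of a weight function. Section 4 obtains the main results from three choices of weight. Section 5 shows in what sense they are sharp. The computation behind Section 3 is in Appendix A, and the corollaries of Section 4 are proved in Appendix B.

| Index | Further assumption | Conclusion | Result |
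|---|---|---|---|
| $0<\beta<2$ | none | one-sided gradient bound | Thm. 4.1 |
| $0<\beta<2$ | $\lambda$ two-sided | $\log f$ Lipschitz, two-sided density estimate | Cor. 4.1 |
| $1<\beta<2$ | mean zero | Li–Yau and Harnack inequalities | Thm. 4.2 |
| $1<\beta<2$ | mean zero | $\alpha$-unimodality about every point | Cor. 4.2 |
| $0<\beta<2$ | none | $2^{1-\beta/2}n$-unimodality about some point | Thm. 4.3 |

Table 1: Results for nondegenerate stable distributions on $\mathbb R^n$.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb I_n$ for the identity matrix, $\mathbb S^n_{++}$ for the positive definite matrices, and $a_\pm=\max\{\pm a,0\}$.

A stable distribution of index $\beta\in(0,2)$ is an infinitely divisible distribution with no Gaussian part and with Lévy measure
$$\nu(A)=\int_{|\theta|=1}\int_0^\infty\mathbb 1_A(r\theta)\,r^{-1-\beta}\,\mathrm dr\,\lambda(\mathrm d\theta),$$
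where the *spectral measure* $\lambda$ is finite [14]. The distribution is *nondegenerate* if the support of $\lambda$ spans $\mathbb R^n$. We call $\lambda$ *two-sided* if $\lambda\{\theta:\theta\cdot e<0\}>0$ for every $e\ne0$.

## 2 Unimodal distributions and gamma convolutions

### 2.1 Unimodal distributions

**Definition 2.1** ($\alpha$-unimodality [6, 12])**.** *A random vector $\xi$ is $\alpha$-unimodal about $m$ if $t^\alpha\,\mathbb P(t(\xi-m)\in B)$ is non-decreasing in $t>0$ for every Borel set $B$.*

Equivalently, $\xi$ has the distribution of $m+U^{1/\alpha}Z$, with $U$ uniform on $[0,1]$ and independent of $Z$. This is the Choquet star representation used in [16]. The case $\alpha=n$ is star unimodality.

**Fact 2.1.** *The vector $\xi$ is $\alpha$-unimodal about $m$ if and only if*
$$\mathbb E\{\alpha\varphi(\xi)+(\xi-m)\cdot\nabla\varphi(\xi)\}\ge0\qquad\text{for all }0\le\varphi\in C^1_c(\mathbb R^n).\tag{2}$$
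*If $\xi$ has a $C^1$ density $f$, this is equivalent to (1) holding for all $x$.*

*Proof.* The definition says that $t^\alpha\mathbb E\{\varphi(m+t(\xi-m))\}$ is non-decreasing for every such $\varphi$. Differentiate in $t$, noting that the class of test functions is invariant under dilations about $m$. Integration by parts gives the second claim. □

### 2.2 Gamma convolutions

The distributions below belong to the multivariate Thorin class [1, 13].

**Definition 2.2** (Regular gamma convolution)**.** *A random vector $\xi$ is a regular gamma convolution with parameters $(b,\rho)$ if*
$$\log\mathbb E\{\mathrm e^{\mathrm i z\cdot\xi}\}=\mathrm iz\cdot b-\int\big[\log(1-\mathrm iz\cdot v)+\mathrm iz\cdot v\,\mathbb 1_{|v|\le1}\big]\rho(\mathrm dv).\tag{3}$$
*Here $\rho$ is a measure on $\mathbb R^n\setminus\{0\}$ with $\int\log(1+|v|^2)\,\rho(\mathrm dv)<\infty$, which gives infinite mass to the complement of every hyperplane through the origin.*

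For any $N,r>0$ there is then a constant $c>0$ such that
$$\rho\{v:|v|\le r,\ |e\cdot v|>c\}\ge N\qquad\text{for all unit vectors }e.\tag{4}$$
Indeed, a suitable $c$ exists for each fixed $e$, half of it works in a neighbourhood of $e$, and the sphere is compact.

The characteristic function has modulus $\exp(-\frac12\int\log(1+(z\cdot v)^2)\,\mathrm d\rho)$. By (4) it decays faster than any power of $|z|$, so $\xi$ has a smooth density that vanishes at infinity.

**Fact 2.2.** *A nondegenerate stable distribution is a regular gamma convolution with $\rho=\nu/\Gamma(\beta)$. If $\beta>1$, its mean is $b+\int_{|v|>1}v\,\rho(\mathrm dv)$.*

*Proof.* The Lévy measure of (3) is $A\mapsto\int_0^\infty\rho(A/s)\,\mathrm e^{-s}s^{-1}\mathrm ds$. This equals $\nu$ because $\nu(A/s)=s^\beta\nu(A)$. Regularity follows from nondegeneracy and $\int_0^1r^{-1-\beta}\mathrm dr=\infty$. The mean is found by differentiating (3) at $z=0$. □

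## 3 Unimodal representations of gamma convolutions

A *weight* is a bounded Borel function $w:\mathbb R^n\to(0,\infty)$ with $w(v)=1+O(|v|)$ as $v\to0$. Given $w$ and a function $\delta$ with values in $(0,1)$, set
$$\omega=(1-\delta)w^2,\qquad\kappa=\delta+(1-\delta)(w-1)^2.\tag{5}$$
Let $d:[0,\infty)\to[0,1)$ be the inverse of the increasing function
$$\ell(z)=\frac z{(1-z)^2(1+z)}.$$
Then $d(y)\le y$ and $y(1-d(y))^2=d(y)/(1+d(y))$.

**Theorem 3.1.** *Let $\xi$ be a regular gamma convolution with parameters $(b,\rho)$, and let $w$ be a weight. There is $G\in\mathbb S^n_{++}$ such that $\delta(v):=d\big(w(v)^4\,v^\top Gv\big)$ satisfies*
$$\int\frac\delta{1+\delta}\,\mathrm d\rho=n,\qquad\text{and hence}\qquad\int\delta\,\mathrm d\rho\le2n,\tag{6}$$
*and such that $\xi$ is $\alpha$-unimodal about $m$, where*
$$\alpha=\int\kappa\,\mathrm d\rho,\qquad m=b+\int(\omega-\mathbb 1_{|v|\le1})\,v\,\rho(\mathrm dv).$$

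*Proof.* We choose $G$ variationally, as in the construction of Lewis position [10] and of M-estimates of scatter [8]. Put
$$\Psi(y)=\int_0^y(1-d(u))^2\,\mathrm du,\qquad F(G)=\int\Psi(w^4v^\top Gv)\,\rho(\mathrm dv)-\log\det G.$$
We have $\Psi'\le1$, and $y\Psi'(y)$ increases to $1/2$. Thus $F$ is finite and differentiable on $\mathbb S^n_{++}$, and $\Psi(y)\sim\frac12\log y$ as $y\to\infty$.

Let $\gamma$ be the largest eigenvalue of $G$. Apply (4) to a corresponding unit eigenvector, with $N=2n+2$ and with $r$ so small that $w\ge1/2$ for $|v|\le r$. This gives
$$F(G)\ge(2n+2)\,\Psi(c^2\gamma/16)-n\log\gamma,$$
which tends to infinity with $\gamma$. Also $F(G)\ge-\log\det G$. Hence $F$ has a minimiser in $\mathbb S^n_{++}$. Stationarity and the definition of $\delta$ give
$$\int\omega^2vv^\top\rho(\mathrm dv)=G^{-1},\qquad\omega^2\,v^\top Gv=\frac\delta{1+\delta}.\tag{7}$$
Multiplying the first identity by $G$ and taking traces proves (6).

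Near the origin, $\kappa=O(|v|^2)$ and $\omega-1=O(|v|)$. Both $\kappa$ and $\omega|v|$ are bounded, the latter by (7). So the integrals defining $\alpha$ and $m$ converge, and
$$\log\mathbb E\{\mathrm e^{\mathrm iz\cdot(\xi-m)}\}=-\int\big[\log(1-\mathrm iz\cdot v)+\mathrm i\,\omega\,z\cdot v\big]\rho(\mathrm dv).\tag{8}$$

For large $k$, let $\rho_k$ be $c_k$ times the restriction of $\rho$ to $\{1/k\le|v|\le k\}$. Choose $c_k\to1$ so that $\int\omega^2vv^\top\mathrm d\rho_k\succeq G^{-1}$. Apply Theorem A.1 in the coordinates $G^{1/2}v$. It shows that the distribution defined by (8) with $\rho_k$ in place of $\rho$ is $(\int\kappa\,\mathrm d\rho_k)$-unimodal about $0$.

By dominated convergence, these distributions converge weakly to that of $\xi-m$, and $\int\kappa\,\mathrm d\rho_k\to\alpha$. Inequality (2) passes to the limit. □

Each weight gives an inequality valid at all points. We may therefore fix a point first, and then choose the weight according to the gradient there.

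**Proposition 3.1.** *Let $f$ be the density of a regular gamma convolution. Fix $x$ with $f(x)>0$, and put $p=\nabla\log f(x)$ and $a(v)=p\cdot v$. For every weight $w$ there is a function $\delta$ with values in $(0,1)$ and $\int\delta\,\mathrm d\rho\le2n$ such that*
$$n+(x-b)\cdot p\le\int\big[1-a\mathbb 1_{|v|\le1}-(1-\delta)q\big]\,\mathrm d\rho,\qquad q:=2w-(1+a)w^2.\tag{9}$$

*Proof.* Theorem 3.1 and (1) give $n+(x-b)\cdot p\le\alpha+(m-b)\cdot p$. By (5), $\kappa+\omega a=1-(1-\delta)q$. □

**Theorem 3.2.** *The density of a regular gamma convolution satisfies*
$$\rho\{v:v\cdot\nabla\log f(x)<-1\}\le2n\qquad\text{whenever }f(x)>0.$$

*Proof.* Fix $\eta>0$ and let $E=\{a\le-1-\eta\}$. This set is bounded away from the origin, so $\rho(E)<\infty$. In (9), take $w=H$ on $E$, where $H>0$ is a constant, and $w=1/(1+a_+)$ elsewhere.

Outside $E$ we have $q=1/(1+a)$ for $a\ge0$ and $q=1-a$ for $a<0$. There $0<q\le2+\eta$, and $1-a\mathbb 1_{|v|\le1}-q$ is $O(\min\{1,|v|^2\})$. On $E$ we have $q\ge\eta H^2$, and $1-a\mathbb 1_{|v|\le1}$ is bounded. Since $\int\delta\,\mathrm d\rho\le2n$, inequality (9) yields
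$$\eta H^2\big(\rho(E)-2n\big)\le\eta H^2\int_E(1-\delta)\,\mathrm d\rho\le C,$$
with $C$ independent of $H$. Let $H\to\infty$, and then $\eta\to0$. □

## 4 Inequalities for stable distributions

Throughout this section, $\xi$ is a nondegenerate stable vector in $\mathbb R^n$ with index $\beta\in(0,2)$, spectral measure $\lambda$ and density $f$.

### 4.1 Gradient inequalities

**Theorem 4.1** (Gradient inequality)**.** *Whenever $f(x)>0$,*
$$\int\big(\theta\cdot\nabla\log f(x)\big)_-^\beta\,\lambda(\mathrm d\theta)\le2\,\Gamma(1+\beta)\,n.$$

*Proof.* By Fact 2.2, $\rho\{v:p\cdot v<-1\}=\Gamma(1+\beta)^{-1}\int(\theta\cdot p)_-^\beta\,\lambda(\mathrm d\theta)$. Apply Theorem 3.2. □

**Corollary 4.1** (Log-Lipschitz densities)**.** *The density $f$ is positive and $\log f$ is Lipschitz on $\mathbb R^n$ if and only if $\lambda$ is two-sided. In that case the following hold.*

*(i) With $\lambda_*=\min_{|e|=1}\int(\theta\cdot e)_-^\beta\,\lambda(\mathrm d\theta)$,*
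$$|\nabla\log f|\le\Lambda:=\big(2\Gamma(1+\beta)\,n/\lambda_*\big)^{1/\beta}.$$
*Hence $\mathbb E\{L(\xi+x)\}\le\mathrm e^{\Lambda|x|}\,\mathbb E\{L(\xi)\}$ for every measurable $L\ge0$.*

*(ii) Let $Y$ be compound Poisson with Lévy measure $\nu$ restricted to $\{|y|>1\}$. There are constants $C$ and $R$, depending on the distribution of $\xi$, such that*
$$C^{-1}\,\mathbb P(|Y-x|\le R)\le f(x)\le C\,\mathbb P(|Y-x|\le R)\qquad\text{for all }x\in\mathbb R^n.$$

### 4.2 Li–Yau and Harnack inequalities

When $\lambda$ is not two-sided, $\nabla\log f$ is unbounded. For $\beta>1$ it is nevertheless controlled by the time derivative. Define the norm
$$\|p\|:=\Big(\Gamma(-\beta)\int|\theta\cdot p|^\beta\,\lambda(\mathrm d\theta)\Big)^{1/\beta}.$$
Let $\|\cdot\|_*$ be its dual norm, and let $\beta'=\beta/(\beta-1)$. If $\xi$ has mean zero, the Lévy process $(\xi_t)$ with $\xi_1=\xi$ has densities $f_t(x)=t^{-n/\beta}f(t^{-1/\beta}x)$.

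**Theorem 4.2** (Li–Yau and Harnack inequalities)**.** *Let $1<\beta<2$ and $\mathbb E\{\xi\}=0$, and put $K=20n/(\beta(\beta-1))$. Then $f_t>0$ everywhere and*
$$\|\nabla\log f_t\|^\beta-\partial_t\log f_t\le\frac Kt.\tag{10}$$
*Moreover, for all $0<s<t$ and $x,y\in\mathbb R^n$,*
$$f_s(x)\le f_t(y)\,\Big(\frac ts\Big)^K\exp\left\{(\beta-1)\,\frac{(\|x-y\|_*/\beta)^{\beta'}}{(t-s)^{1/(\beta-1)}}\right\}.\tag{11}$$

*Proof.* Fix $x$ with $f(x)>0$, and use the notation of Proposition 3.1. Since the mean is zero, Fact 2.2 turns (9) into
$$n+x\cdot p\le\int J\,\mathrm d\rho,\qquad J:=1-a-(1-\delta)q.$$
Let $H=10/(\beta-1)$. We choose the weight as a function of $a$, in three ranges.

*Range $a\ge0$.* Take $w=1/(1+a)$. Then $q=1/(1+a)$, so
$$J\le-\frac{a^2}{1+a}+\delta.$$

*Range $a=-c$ with $0<c\le1$.* Take $w=1+c/(1+c)$. Then
$$q=1+c+\frac{c^2(1+3c)}{(1+c)^2}\le3,\qquad\text{so}\qquad J\le-\frac{c^2}{1+c}+3\delta.$$

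*Range $a=-c$ with $c>1$.* Take $w=\sqrt H$. Then $q\ge H\min\{c-1,1\}$, so
$$J\le-\frac{c^2}{1+c}+H\delta+\big[1+2c-H\min\{c-1,1\}\big].$$

The last bracket has a non-positive integral over the third range. Indeed, by homogeneity the image of $\rho$ under $v\mapsto-a(v)$ is a multiple of $c^{-1-\beta}\mathrm dc$ on $(0,\infty)$, and
$$\int_1^\infty\frac{1+2c}{c^{1+\beta}}\,\mathrm dc=\frac1\beta+\frac2{\beta-1}\le\frac H4,\qquad\int_1^\infty\frac{\min\{c-1,1\}}{c^{1+\beta}}\,\mathrm dc=\frac1\beta\int_1^2\frac{\mathrm dc}{c^\beta}\ge\frac14.$$

Next, the identity $\int_0^\infty c^{1-\beta}(1+c)^{-1}\mathrm dc=\Gamma(2-\beta)\Gamma(\beta-1)$ gives
$$\int\frac{a^2}{1+|a|}\,\mathrm d\rho=\beta\|p\|^\beta.$$
Adding the three ranges, and using $H\ge3$ and $\int\delta\,\mathrm d\rho\le2n$, we obtain
$$n+x\cdot p+\beta\|p\|^\beta\le2nH=\beta K.\tag{12}$$
By scaling, the left side of (10) at $(t,t^{1/\beta}x)$ equals the left side of (12) divided by $\beta t$. This proves (10) wherever $f_t>0$.

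For (11) we may assume $f_s(x)>0$. Move along the segment from $(s,x)$ to $(t,y)$ with velocity $u=(y-x)/(t-s)$. As long as the density remains positive, (10) bounds the derivative of its logarithm at time $\tau$ from below by
$$\inf_p\big\{\|p\|^\beta+u\cdot p\big\}-\frac K\tau=-(\beta-1)\big(\|u\|_*/\beta\big)^{\beta'}-\frac K\tau.$$
The density therefore cannot reach zero on the segment, and integration gives (11). Since $y$ is arbitrary, $f_t>0$ everywhere. □

Integrating (11) gives the same Harnack inequality for $f_t*\mu$, for any non-negative measure $\mu$. In particular, for every measurable loss $L\ge0$,
$$\sup_{\|x\|_*\le r}\mathbb E\{L(\xi_s+x)\}\le\Big(\frac ts\Big)^K\exp\left\{\frac{(\beta-1)(r/\beta)^{\beta'}}{(t-s)^{1/(\beta-1)}}\right\}\mathbb E\{L(\xi_t)\}.$$
A worst-case expectation over an ambiguous location is thus bounded by a single nominal expectation at a larger scale.

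### 4.3 Unimodality

**Corollary 4.2** (Unimodality about every point)**.** *Let $1<\beta<2$ and $\mathbb E\{\xi\}=0$. For every $m\in\mathbb R^n$, the vector $\xi$ is $\alpha$-unimodal about $m$ with*
$$\alpha=\frac{20n}{\beta-1}+\beta(\beta-1)\Big(\frac{\|m\|_*}{\beta^2}\Big)^{\beta'}.$$

When the centre may be chosen freely, a much smaller value of $\alpha$ suffices, and every index is covered.

**Theorem 4.3.** *For every $0<\beta<2$, the vector $\xi$ is $2^{1-\beta/2}n$-unimodal about some point.*

*Proof.* Apply Theorem 3.1 with $w\equiv1$, so that $\alpha=\int\delta\,\mathrm d\rho$. Put $r=\beta/2$. By homogeneity, $\rho\{\delta>z\}=C\ell(z)^{-r}$ for some $C>0$. With (6) this gives
$$\alpha=C\int_0^1\ell(z)^{-r}\,\mathrm dz,\qquad n=C\int_0^1\frac{\ell(z)^{-r}}{(1+z)^2}\,\mathrm dz.$$
Now $\ell(z)^{-r}=z^{-r}(1-z)^r(1-z^2)^r$. Let $B$ have the beta distribution with parameters $(1-r,1+r)$. Two decreasing functions of $B$ are positively correlated, so
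$$\frac n\alpha=\frac{\mathbb E\{(1-B^2)^r(1+B)^{-2}\}}{\mathbb E\{(1-B^2)^r\}}\ge\mathbb E\{(1+B)^{-2}\}=2^{r-1}.$$
The last equality follows from the substitution $u=2z/(1+z)$. Finally, $\alpha$-unimodality persists when $\alpha$ is increased. □

Evaluating (1) at a maximiser of $f$ shows that no $\alpha<n$ is possible. Theorem 4.3 is therefore asymptotically sharp as $\beta\to2$, uniformly in $n$ and $\lambda$.

## 5 Examples

### 5.1 Independent symmetric coordinates

Let $\lambda$ put mass $1/\pi$ on each of the vectors $\pm e_1,\dots,\pm e_n$. For $\beta=1$ the coordinates are independent standard Cauchy variables. At $x=(1,\dots,1)$ we have $\nabla\log f=-x$, so the left side in Theorem 4.1 equals $n/\pi$. The bound is $2n$, so its linear dependence on $n$ is necessary.

Now keep $\lambda$ fixed and let $\beta\downarrow1$. By Fourier inversion, the densities and their gradients converge to those of the Cauchy case, while $\Gamma(-\beta)\sim1/(\beta-1)$. At the same point and at $t=1$, the left side of (10) is asymptotic to $2n/(\pi(\beta-1))$. Hence the order $n/(\beta-1)$ of $K$ cannot be improved. We have not optimised the factor $20$.

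### 5.2 A process without negative jumps

Let $n=1$ and $1<\beta<2$, let the mean be zero, and let $\lambda$ be concentrated at $+1$. For $p\ge0$, the convolution of $f_t$ with $x\mapsto\mathrm e^{px}$ is $u(t,x)=\exp(px+t\|p\|^\beta)$.

For $x>y$, the supremum of $\log\big(u(s,x)/u(t,y)\big)$ over $p\ge0$ is exactly the expression in braces in (11). Letting $x-y\to\infty$ shows that the constant in that expression cannot be lowered, whatever the value of $K$. A coefficient larger than $1$ on the gradient term in (10) would lower it. So that coefficient is optimal as well.

## 6 Conclusion

Every nondegenerate stable density satisfies a one-sided gradient inequality and is $2^{1-\beta/2}n$-unimodal about some point. For $1<\beta<2$ and mean zero, it also satisfies the Li–Yau inequality and is $\alpha$-unimodal about every prescribed centre, with an explicit $\alpha$. All of these follow from a single family of unimodal representations, and none requires symmetry or regularity of the spectral measure. The method does not reach $\alpha=n$, so it leaves open whether every stable distribution is star unimodal.

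## A Integration by parts in the jump sizes

The proof below perturbs the sizes of the jumps, an idea that goes back to Bismut [3]. The perturbation includes a term proportional to the gradient of the log-determinant of the Malliavin matrix. This term plays the role of Vaidya's volumetric barrier [15], and it makes the divergence bounded below on every configuration.

We use the Mecke formula [9, Theorem 4.1]. For a Poisson process $\Pi$ with intensity $\mu$ and an integrable $\Phi$, it states that
$$\mathbb E\sum_{z\in\Pi}\Phi(z,\Pi)=\int\mathbb E\{\Phi(z,\Pi\cup\{z\})\}\,\mu(\mathrm dz).$$

**Theorem A.1.** *Let $\rho$ be a finite measure with compact support in $\mathbb R^n\setminus\{0\}$. Let $w>0$ and $\delta\in(0,1)$ be bounded Borel functions, and define $\omega$ and $\kappa$ by (5). Assume that*
$$\omega^2|v|^2=\frac\delta{1+\delta},\qquad\int\omega^2vv^\top\rho(\mathrm dv)\succeq\mathbb I_n.\tag{13}$$
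*Then the distribution with characteristic function $\exp\big(-\int\log(1-\mathrm iz\cdot v)\,\mathrm d\rho\big)$ is $\alpha$-unimodal about $m$, where $\alpha=\int\kappa\,\mathrm d\rho$ and $m=\int\omega v\,\mathrm d\rho$.*

*Proof.* Let $(s_j,v_j)$ be the points of a Poisson process on $(0,\infty)\times\mathbb R^n$ with intensity $\mathrm e^{-s}s^{-1}\mathrm ds\,\rho(\mathrm dv)$. The sum $\sum_js_jv_j$ has the stated distribution. Let $Z$ be an independent centred Gaussian vector with covariance $\varepsilon\mathbb I_n$, and put $X=Z+\sum_js_jv_j$. We write $\omega_j=\omega(v_j)$, $\kappa_j=\kappa(v_j)$ and $\partial_j=\partial/\partial s_j$.

*Step 1: the perturbation.* Define
$$M=\varepsilon\mathbb I_n+\sum_js_j\omega_jv_jv_j^\top,\qquad\sigma_{jk}=v_j^\top M^{-1}v_k,\qquad\sigma_j=\sigma_{jj},$$
$$c=\sum_js_j\omega_j^2\sigma_jv_j,\qquad h=M^{-1}\Big(m-Z-\sum_js_j(1-\kappa_j)v_j-c\Big),$$
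$$g_j=-\kappa_j+\omega_j^2\sigma_j+\omega_j\,v_j\cdot h.$$
These definitions give
$$\sum_js_jg_jv_j+\varepsilon h=m-X.\tag{14}$$
Since $M\succeq\varepsilon\mathbb I_n$, the quantities $h$, $g_j$ and $\partial_jg_j$ are bounded by a polynomial in $|Z|+\sum_ks_k$, uniformly in $j$. The sum $\sum_ks_k$ has a gamma distribution. All sums and expectations below therefore converge absolutely.

*Step 2: integration by parts.* Let $0\le\varphi\in C_c^1$. Note that $v_j\cdot\nabla\varphi(X)=\partial_j[\varphi(X)]$. Apply the Mecke formula to $\sum_js_jg_j\,\partial_j[\varphi(X)]$. The factor $s$ cancels the factor $s^{-1}$ in the intensity, so we can integrate by parts in $s$ against $\mathrm e^{-s}$.

The boundary term at infinity vanishes. A point of size $s=0$ changes none of $X$, $M$ and $h$. Applying the Mecke formula again to the remaining integral gives
$$\mathbb E\sum_js_jg_j\,v_j\cdot\nabla\varphi(X)=-\mathbb E\Big\{\varphi(X)\Big[\int g^0\,\mathrm d\rho+\sum_js_j(\partial_jg_j-g_j)\Big]\Big\},$$
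where $g^0(v)=-\kappa+\omega^2v^\top M^{-1}v+\omega\,v\cdot h$. Gaussian integration by parts gives
$$\varepsilon\,\mathbb E\{h\cdot\nabla\varphi(X)\}=\mathbb E\{\varphi(X)(Z\cdot h+\varepsilon\operatorname{Tr}M^{-1})\}.$$
Together with (14), these identities show that $\mathbb E\{(X-m)\cdot\nabla\varphi(X)\}=\mathbb E\{\varphi(X)D\}$, where
$$D=\int g^0\,\mathrm d\rho+\sum_js_j(\partial_jg_j-g_j)-Z\cdot h-\varepsilon\operatorname{Tr}M^{-1}.$$

*Step 3: computing $D$.* We have $\partial_j\sigma_k=-\omega_j\sigma_{jk}^2$ and
$$M\,\partial_jh=-\big(\omega_j\,v_j\cdot h+1-\kappa_j+\omega_j^2\sigma_j\big)v_j+\omega_j\sum_ks_k\omega_k^2\sigma_{jk}^2v_k.$$
Consequently
$$\partial_jg_j=-2\omega_j^3\sigma_j^2-\omega_j^2\sigma_j\,v_j\cdot h-\omega_j(1-\kappa_j)\sigma_j+\omega_j^2\sum_ks_k\omega_k^2\sigma_{jk}^3.$$
By (13), $\int g^0\,\mathrm d\rho\ge-\alpha+\operatorname{Tr}M^{-1}+m\cdot h$. Collecting terms, we find
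$$D\ge-\alpha+T_1+T_2+T_3+\sum_js_j\big[\kappa_j-\omega_j(\omega_j+1-\kappa_j)\sigma_j-2\omega_j^3\sigma_j^2\big],$$
where
$$T_1=\sum_{j,k}s_js_k\omega_j^2\omega_k^2\sigma_{jk}^3,\qquad T_2=h\cdot\Big(m-Z-\sum_js_j\omega_jv_j-c\Big),\qquad T_3=(1-\varepsilon)\operatorname{Tr}M^{-1}.$$

*Step 4: bounding $D$ from below.* The term $T_1$ is the squared norm of the tensor $\sum_js_j\omega_j^2(M^{-1/2}v_j)^{\otimes3}$, so $T_1\ge0$.

For $T_2$, use the definition of $h$ and the inequality $h^\top Mh\ge\sum_js_j\omega_j(v_j\cdot h)^2$. Completing the square for each $j$ gives
$$T_2=h^\top Mh+\sum_js_j(1-\kappa_j-\omega_j)\,v_j\cdot h\ \ge\ -\sum_js_j\frac{(1-\kappa_j-\omega_j)^2}{4\omega_j}.$$

For $T_3$, write $\operatorname{Tr}M^{-1}=\operatorname{Tr}(M^{-2}M)$ and use $\sigma_j\le|v_j|\,|M^{-1}v_j|$:
$$T_3=\varepsilon\operatorname{Tr}(M^{-2}-M^{-1})+\sum_js_j\omega_j|M^{-1}v_j|^2\ \ge\ -\frac{\varepsilon n}4+\sum_js_j\frac{\omega_j\sigma_j^2}{|v_j|^2}.$$

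Thus $D\ge-\alpha-\varepsilon n/4+\sum_js_jQ_j$, where, dropping the index,
$$Q=\kappa-\frac{(1-\kappa-\omega)^2}{4\omega}-\omega(\omega+1-\kappa)\,\sigma+\Big(\frac\omega{|v|^2}-2\omega^3\Big)\sigma^2.$$
From (5) and (13),
$$1-\kappa-\omega=2(1-\delta)w(1-w),\qquad\omega+1-\kappa=2(1-\delta)w,\qquad\frac\omega{|v|^2}-2\omega^3=\frac{(1-\delta)^2w^2\omega^2}\delta.$$
Therefore
$$Q=\frac{\big(\delta-(1-\delta)\,w\,\omega\,\sigma\big)^2}\delta\ge0.$$
Hence $X$ satisfies (2) with $\alpha+\varepsilon n/4$ in place of $\alpha$. Let $\varepsilon\to0$. □

## B Proofs

*Corollary 4.1:*

Suppose that $\lambda$ is two-sided. Then $\lambda_*>0$ by continuity and compactness. Theorem 4.1 gives $|\nabla f|\le\Lambda f$ where $f>0$. This also holds at any zero of $f$, since a zero is a minimum. Gronwall's inequality shows that $f$ is positive everywhere and proves (i).

Conversely, suppose that $\lambda\{\theta\cdot e<0\}=0$ for some unit vector $e$. The Lévy measure of $e\cdot\xi$ then vanishes on the negative half-line. So $\mathbb E\{\mathrm e^{-re\cdot\xi}\}<\infty$ for all $r>0$ [14, Theorem 25.17]. If $\log f$ were Lipschitz, this expectation would be infinite once $r$ exceeded the Lipschitz constant.

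For (ii), write $\xi=Y+W$, with $W$ independent of $Y$ and with Lévy measure $\nu$ restricted to the unit ball. Choose $R_0$ with $\mathbb P(|W|\le R_0)\ge1/2$. By (i), for every $R>0$,
$$\mathbb P(|Y-x|\le R)\le2\,\mathbb P(|\xi-x|\le R+R_0)\le C_R\,f(x).\tag{15}$$
This is the lower bound.

For the upper bound, tilt the distribution of $W$ by $\mathrm e^{u\cdot y}$, where $|u|\le\Lambda+1$. The normalising constants are uniformly bounded because the jumps are bounded. The tilted Lévy measure dominates $\mathrm e^{-\Lambda-1}\nu$ on the unit ball. By nondegeneracy, the tilted characteristic functions are bounded by $\exp(-c|z|^\beta)$ for $|z|\ge1$, with $c>0$ independent of $u$.

Fourier inversion now shows that $W$ has a continuous density $g$, and that $\mathrm e^{u\cdot y}g(y)$ is bounded uniformly in $u$ and $y$. Hence $g(y)\le C_1\mathrm e^{-(\Lambda+1)|y|}$.

Cover $\mathbb R^n$ by unit cubes centred at $x+k$, for $k\in\mathbb Z^n$. By (15) and (i), the probability that $Y$ lies in the cube with index $k$ is at most $C_2\,\mathrm e^{\Lambda|k|}f(x)$. Thus
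$$f(x)=\mathbb E\{g(x-Y)\}\le C_1\,\mathbb P(|Y-x|\le R)+C_3\,f(x)\sum_{|k|>R-\sqrt n}\mathrm e^{-|k|},$$
with $C_3$ independent of $x$ and $R$. For large $R$ the last term is at most $f(x)/2$, which gives the upper bound. □

*Corollary 4.2:*

By (12), at every $x$ and with $p=\nabla\log f(x)$,
$$n+(x-m)\cdot p\le\beta K+\sup_{z\ge0}\big\{\|m\|_*z-\beta z^\beta\big\}=\frac{20n}{\beta-1}+\beta(\beta-1)\Big(\frac{\|m\|_*}{\beta^2}\Big)^{\beta'}.$$
This is (1), and Fact 2.1 completes the proof. □
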